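\documentclass[preprint]{elsarticle}

\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newdefinition{defn}[thm]{Definition}
\newdefinition{exmp}[thm]{Example}
\newproof{proof}{Proof}
\newproof{mainproof}{Proof of Theorem \ref{main}}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Three Erasures and a Dimension Count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hoffman and Solazzo proved that an equiangular tight frame has the same error norm for every set of three erasures exactly when it is trivial or arises from a skew-symmetric conference matrix. We give a short, self-contained proof. Its main step is that more than $2k$ vectors in $\mathbb{C}^k$ are linearly dependent over $\mathbb{R}$. We also recover their classification for four erasures, with no Ramsey theory and no machine computation.
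\end{abstract}

\maketitle

\section{Introduction}

Equiangular tight frames (ETFs) are optimal codes against two erasures \cite{HP,SH}, and every pair of erasures gives an error operator of the same norm. Bodmann and Paulsen \cite{BP} showed that only the trivial real ETFs keep this uniformity for three erasures. Hoffman and Solazzo \cite{HS} settled the complex case, where skew-symmetric conference matrices supply all the further examples. King \cite{King} uses their theorem in her study of $3$-homogeneous ETFs.

The proof in \cite{HS} reduces to a Seidel matrix $Q$ whose off-diagonal entries are $1$, $\omega$ and $\bar\omega$. It then counts the three kinds of terms in an entry of $Q^2$, separates cases according to these counts, and solves a trigonometric equation for $\omega$. We replace that analysis by a comparison of dimensions. For a suitable choice of phases, all inner products of distinct frame vectors have the same real part. If the theorem failed, we could take this real part to be positive and less than the squared length of the vectors. The $n$ vectors in $\mathbb{C}^k$ would then be independent over $\mathbb{R}$, while tightness would give $n>2k$.

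The ingredients are familiar. Lemma \ref{triple} is the characteristic polynomial computation of \cite{HS}, phrased in terms of triple products (see \cite{CW}). Lemma \ref{phases} varies the usual standard form, in which the first row of $Q$ is filled with ones. The independence argument is the one commonly used for Fisher's inequality, going back to Bose \cite{Bose}. Closely related conditions have been studied without tightness. Et-Taoui \cite{ET00} considered equiangular lines with all triples congruent, which include the conference matrix examples (see \cite{ET14}), and Attas, Boussa\"iri and Souktani \cite{ABS} considered Hermitian matrices with cospectral principal submatrices. We cite \cite{ET00,ABS} without having checked their proofs. As we recall it, a bound $n\le 2k$ appears in \cite{ET00}, and we claim no priority for that bound. What we offer is the short route to the classification.

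Section 2 fixes notation and records the elementary facts we need about Gram matrices. Section 3 contains the theorems and their proofs, which use no result from the papers above.

\section{Preliminaries}

An {\bf $(n,k)$-frame} is a family $F=\{f_j\}_{j=1}^n$ in $\mathbb{C}^k$ such that the matrix $V$ with rows $f_j^*$ is an isometry. Real frames are a special case. The Gram matrix $P=VV^*=(f_j^*f_l)$ is an orthogonal projection of rank $k$, and every such projection is the Gram matrix of an $(n,k)$-frame. We assume throughout that $n\ge3$, so that three erasures can occur, and that $1\le k\le n-1$. (For $k=n$ the frame is an orthonormal basis and has no Seidel matrix.) The all-ones matrix is denoted by $J$.

Suppose the coefficients indexed by a set $S$ are erased, and let $D$ be the diagonal projection onto these coordinates. The {\bf error operator} of \cite{HP,BP} is $V^*DV$. Since
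$$
\|V^*DV\|=\|DV\|^2=\|DPD\|,
$$
its norm is the largest eigenvalue of the compression $P_S$ of $P$ to the rows and columns in $S$.

\begin{defn}[\cite{HS}]
A frame is {\bf $m_c$-uniform} if, for $1\le|S|\le m$, the norm of the error operator depends only on $|S|$.
\end{defn}

For $S=\{j\}$ this norm is $p_{jj}$. If it is constant, then it equals $k/n$, and the norm for $S=\{j,l\}$ is $k/n+|p_{jl}|$. Hence the $2_c$-uniform frames are the ETFs, that is, the frames with
\begin{equation}\label{gram}
P=\frac kn I+cQ,\qquad 0<c\le\frac kn ,
\end{equation}
where $Q$ is a {\bf Seidel matrix}: it is self-adjoint, with zero diagonal and all other entries of modulus one. Here $c\neq0$ because $\frac knI$ is not a projection, and $c\le k/n$ by the Cauchy--Schwarz inequality. An ETF is {\bf trivial} if $k=1$ or $k=n-1$.

By (\ref{gram}), $Q$ has two eigenvalues, of multiplicities $k$ and $n-k$. Conversely, a Seidel matrix with exactly two eigenvalues $\lambda_1<\lambda_2$ belongs to the ETF with Gram matrix $(Q-\lambda_1I)/(\lambda_2-\lambda_1)$.

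We use two standard operations. A {\bf complement} of an ETF is an $(n,n-k)$-frame with Gram matrix $I-P$. It is an ETF with Seidel matrix $-Q$. {\bf Switching} replaces each $f_j$ by $u_jf_j$ with $|u_j|=1$, and so replaces $q_{jl}$ by $\bar u_jq_{jl}u_l$. It changes neither the error operators nor the {\bf triple products}
$$
q_{hj}\,q_{jl}\,q_{lh}\qquad(h,j,l\text{ distinct}).
$$
Seidel matrices that differ by switching and a reordering of the indices are {\bf switching equivalent}.

\section{Results}

\begin{defn}
A {\bf skew conference matrix} is a real skew-symmetric matrix $A$ with off-diagonal entries $\pm1$ and exactly two distinct eigenvalues. An ETF {\bf arises from} $A$ if its Seidel matrix is switching equivalent to $iA$.
\end{defn}

\begin{exmp}\label{four}
The matrix
$$
A_4=\begin{bmatrix}
0&1&1&1\\
-1&0&1&-1\\
-1&-1&0&1\\
-1&1&-1&0
\end{bmatrix}
$$
satisfies $A_4^2=-3I$. It is therefore a skew conference matrix, and a $(4,2)$-frame arises from it.
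\end{exmp}

\begin{thm}[Theorem 3.10 of \cite{HS}]\label{main}
Every trivial ETF is $3_c$-uniform. The non-trivial $3_c$-uniform frames are exactly the ETFs that arise from skew conference matrices.
\end{thm}

We first translate the condition on erasures into one on the entries of $Q$.

\begin{lem}\label{triple}
An ETF is $3_c$-uniform if and only if all its triple products have the same real part $t$.
\end{lem}

\begin{proof}
For $S=\{h,j,l\}$, the characteristic polynomial of $Q_S$ is $x^3-3x-2t_S$, where $t_S=\re(q_{hj}q_{jl}q_{lh})$. The error operator has norm $k/n+c\lambda$, where $\lambda$ is the largest root. Now $t_S$ determines $\lambda$, and $\lambda$ determines $t_S=(\lambda^3-3\lambda)/2$. \qed
\end{proof}

\begin{lem}\label{phases}
Let $F$ be $3_c$-uniform, with $t$ as above, and let $\omega=t+i\sqrt{1-t^2}$. After switching, $q_{1j}=\omega$ for all $j>1$, and every off-diagonal entry of $Q$ has real part $t$.
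\end{lem}

\begin{proof}
Switch with $u_1=1$ and $u_j=\omega\bar q_{1j}$ for $j>1$, so that the new first row is as stated. For distinct $j,l>1$ we then have $q_{jl}=\omega q_{jl}\bar\omega=q_{1j}q_{jl}q_{l1}$, which is a triple product. \qed
\end{proof}

\begin{mainproof}
If $k=1$, the $f_j$ are scalars and $p_{hj}p_{jl}p_{lh}=|f_hf_jf_l|^2$, so every triple product is $1$. By taking complements, every triple product is $-1$ if $k=n-1$. If $F$ arises from a skew conference matrix, its triple products are $\pm i$, and in particular $F$ is non-trivial. All these frames are $3_c$-uniform by Lemma \ref{triple}.

Conversely, let $F$ be $3_c$-uniform, switched as in Lemma \ref{phases}. If $t=\pm1$, then $Q=\pm(J-I)$ has eigenvalues of multiplicities $1$ and $n-1$, so $F$ is trivial. If $t=0$, then $Q=iA$ for a skew conference matrix $A$. It remains to exclude $0<|t|<1$. Taking a complement negates all triple products, so it suffices to exclude $0<t<1$.

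For any $j>1$, the $(1,j)$ entry of $P^2=P$, divided by $c\omega$, reads
\begin{equation}\label{column}
\frac{2k}{n}+c\sum_{l\ne1,j}q_{lj}=1.
\end{equation}
Its real part is $2k/n+(n-2)ct=1$, so $t>0$ gives $n>2k$. As $\mathbb{C}^k$ has real dimension $2k$, there are real numbers $x_1,\dots,x_n$, not all zero, with $\sum_jx_jf_j=0$. But $0<ct<c\le k/n$, so
$$
0=\Big\|\sum_jx_jf_j\Big\|^2=\sum_{j,l}x_jx_l\re p_{jl}
=\Big(\frac kn-ct\Big)\sum_jx_j^2+ct\Big(\sum_jx_j\Big)^2>0,
$$
a contradiction. \qed
\end{mainproof}

Two companion results of \cite{HS} now follow quickly.

\begin{cor}[Corollary 3.9 of \cite{HS}]
A non-trivial $3_c$-uniform frame with $2^r$ vectors exists for every $r\ge2$.
\end{cor}

\begin{proof}
We use the classical doubling construction. If $A$ is skew-symmetric of order $n$, with off-diagonal entries $\pm1$ and $A^2=-(n-1)I$, then
$$
\begin{bmatrix}A&A+I\\A-I&-A\end{bmatrix}
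$$
has the same properties with $2n$ in place of $n$. Start from $A_4$ and apply Theorem \ref{main}. \qed
\end{proof}

The next theorem is proved in \cite{HS} using the Ramsey number $r(3,3)$ and a computer check of the small orders. Equation (\ref{column}) treats all orders together.

\begin{thm}[Theorem 3.13 of \cite{HS}]
A non-trivial ETF is $4_c$-uniform if and only if it arises from $A_4$.
\end{thm}

\begin{proof}
A frame arising from $A_4$ is $3_c$-uniform and has only one set of four erasures, so it is $4_c$-uniform.

Let $F$ be non-trivial and $4_c$-uniform. By Theorem \ref{main} and Lemma \ref{phases}, we may take $Q=iA$ with $A$ a skew conference matrix and $a_{1j}=1$ for $j>1$. Interchanging the indices $2$ and $3$ if necessary, we have $a_{23}=1$. For $l\ge4$, the compression of $Q$ to $\{1,2,3,l\}$ has characteristic polynomial $x^4-6x^2+s_l^2$, where $s_l$ is the Pfaffian
$$
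s_l=a_{12}a_{3l}-a_{13}a_{2l}+a_{1l}a_{23}=1+a_{l2}-a_{l3}\in\{-1,1,3\}.
$$
These polynomials share their largest root, so $s_l^2$ does not depend on $l$.

Equation (\ref{column}) used only the normalization of Lemma \ref{phases}, so it holds here. Its imaginary parts for $j=2,3$ give $\sum_{l\ge4}a_{l2}=1$ and $\sum_{l\ge4}a_{l3}=-1$. Thus the $n-3$ numbers $s_l$ have sum $n-1$. One of them must equal $3$, and therefore all do. Hence $3(n-3)=n-1$, so $n=4$. Finally, $s_4=3$ gives $a_{42}=1$ and $a_{43}=-1$, that is, $A=A_4$. \qed
\end{proof}

The proof of Theorem \ref{main} can be pictured in $\mathbb{R}^{2k}$. Lemma \ref{phases} turns each frame vector within its complex line until all the vectors meet at one common Euclidean angle. For a non-trivial frame this angle is not zero. Tightness makes it acute when $n>2k$, but $\mathbb{R}^{2k}$ has room for only $2k$ vectors at a common acute angle. The same holds for a complement, so $n=2k$ and the angle is a right angle. A non-trivial $3_c$-uniform frame is thus, after switching, an orthogonal basis of $\mathbb{C}^k$ regarded as a real Euclidean space.

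\end{document}
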